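\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algpseudocode}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathbb{H}}
\newcommand{\sh}{\hat{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Top}{Top}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{thm}{Theorem}
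\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{A Tight Trade-off between Memory and Sparsity Level\\ for Hard Thresholding with Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard thresholding algorithms for compressive sensing are often strengthened by a least squares step, by keeping $\sh$ components when the signal has only $s$, and by combining earlier iterates. We determine how far the last device can replace the second. We consider algorithms that store $M$ iterates, rank the columns by a seminorm of the corresponding entries of these iterates and of their residual correlations, and solve least squares on exactly $\sh$ columns. For noiseless measurements, restricted condition number $\kappa$ and $s\ge M+2$, the smallest $\sh$ at which such an algorithm can guarantee recovery has order $s(\kappa+\kappa^2/M^2)$. It is $(1+o(1))\kappa^2s/(4M^2)$ when $M\to\infty$ with $M=o(\min\{s,\sqrt\kappa\})$.

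The lower bound holds on a single instance for all choices of the parameters, even choices made with knowledge of the signal. In particular it applies to every polynomial acceleration of the least squares variant that uses $M$ iterates. The upper bound is attained by a deterministic, linearly convergent algorithm whose ranking is non-linear.
\end{abstract}

\section{Introduction}
In compressive sensing we observe $\y=\Phi\x$, where $\x\in\R^n$ has at most $s$ non-zero components, and we wish to find $\x$. One of the simplest methods is iterative hard thresholding (IHT) \cite{BD}, which alternates a gradient step with the removal of all but $\sh$ components. Pope \cite{Pope} derived this iteration from frame reconstruction, under the name MFR, and proposed several ways to improve it. One may solve a least squares problem on each new support, a variant now known as hard thresholding pursuit \cite{Foucart}. One may adapt the step-length, take $\sh$ larger than $s$, and apply polynomial acceleration, which combines earlier iterates. The simulations in \cite{Pope} show that these changes are useful.

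A natural worst-case measure of such changes is the size of $\sh$ needed when $\Phi$ has restricted condition number $\kappa$. For the basic algorithms $\sh=\mathcal{O}(\kappa^2s)$ is enough \cite{JTK}, while algorithms that change the objective function need only $\mathcal{O}(\kappa s)$ \cite{AS20,AS22}. We ask how much of this gap can be closed by making the best possible use of earlier iterates while keeping the ordinary least squares step.

Our answer is that $M$ stored iterates are worth a factor of order $M^2$, until the order $\kappa s$ is reached. For the schemes defined in Section \ref{sec:schemes}, and for $s\ge M+2$, the required sparsity level is
\[
 \sh\asymp s\left(\kappa+\frac{\kappa^2}{M^2}\right).
\]
Thus the Chebyshev acceleration of \cite{Pope}, combined with least squares, needs order $\kappa^2s$ however its coefficients are tuned. To reach order $\kappa s$ with a scheme of this kind, order $\sqrt\kappa$ stored iterates are necessary and sufficient. We also find the leading constant, $1/4$, when $M$ is large but small compared with $s$ and $\sqrt\kappa$.

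\subsection{Paper Overview}
Section \ref{sec:background} recalls the MFR algorithms and defines schemes with memory. Section \ref{sec:lower} states the main theorem and proves the lower bounds. Section \ref{sec:alg} presents and analyses an algorithm that meets them. Section \ref{sec:comparison} relates these results to earlier work.

\subsection{Notation}
Vectors are bold-faced and $\|\cdot\|$ is the $\ell_2$ norm. A vector is $s$-sparse if it has at most $s$ non-zero components. For an index set $\Gamma$, the vector $\z_\Gamma$ equals $\z$ on $\Gamma$ and is zero elsewhere, and $\one_\Gamma$ is the indicator vector of $\Gamma$. We write $|\z|$ for the vector of magnitudes, $z_{[j]}$ for the $j$-th largest magnitude, and
\[
 \Top_j(\z)=\{i\colon |z_i|>z_{[j]}\}.
\]
This set has fewer than $j$ elements and is contained in $\supp(\z)$. The operator $\Ht_{\sh}$ keeps the $\sh$ components of largest magnitude. As in \cite{Pope}, ties are broken lexicographically; we prefer the smaller index.

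\section{Background}\label{sec:background}
\subsection{Compressive Sensing}
Throughout, $s\le\sh\le n$, the signal $\x$ is $s$-sparse with support $T$, and $\y=\Phi\x$. We say that $\Phi\in\R^{m\times n}$ is \emph{$\kappa$-conditioned} if
\begin{equation}\label{eq:rip}
 \kappa^{-1}\|\z\|^2\le\|\Phi\z\|^2\le\|\z\|^2\qquad\text{for all $2\sh$-sparse }\z .
\end{equation}
After rescaling $\Phi$, this is the restricted isometry condition $\delta_{2\sh}\le(\kappa-1)/(\kappa+1)$. Put
\[
 f(\z)=\|\y-\Phi\z\|^2,\qquad \bd(\z)=\Phi^\trans(\y-\Phi\z).
\]
For $|\Gamma|=\sh$, the \emph{fit on $\Gamma$} is the minimiser of $f$ among vectors supported in $\Gamma$. It is the unique such vector $\z$ for which $\bd(\z)$ vanishes on $\Gamma$. This fact and \eqref{eq:rip} show that every fit satisfies
\begin{equation}\label{eq:fit}
 f(\z)=\ip{\bd(\z)}{\x},\qquad \|\x-\z\|^2\le\kappa f(\z),\qquad
 \|\bd(\z)_\Omega\|^2\le f(\z)\quad\text{if }|\Omega|\le2\sh .
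\end{equation}

\subsection{The MFR Algorithms}
The plain MFR algorithm starts from $\zero$ and sets $\x^{(k+1)}=\Ht_{\sh}(\bu)$, where $\bu=\x^{(k)}+\gamma\bd(\x^{(k)})$. The least squares variant instead takes the fit on the $\sh$ largest components of $\bu$. Chebyshev acceleration replaces $\bu$ by
\[
 (1-\omega)\x^{(k-1)}+\omega\x^{(k)}+\omega\gamma\,\bd(\x^{(k)}),
\]
with $\omega$ depending on $k$. More generally, a \emph{polynomial acceleration with $M$ iterates} uses
\begin{equation}\label{eq:poly}
 \bu=\sum_{j=0}^{M-1}\left(c_{k,j}\,\x^{(k-j)}+\gamma_{k,j}\,\bd(\x^{(k-j)})\right),
\end{equation}
with arbitrary real coefficients and $\x^{(k)}=\zero$ for $k\le0$. Since $\bd$ is affine, this includes gradient steps taken from extrapolated or averaged points.

\subsection{Schemes with Memory}\label{sec:schemes}
A \emph{scheme with memory $M$} has $M$ slots $\z_1,\dots,\z_M$, all initially $\zero$. The \emph{history} of index $i$ is
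\[
 \bh_i=\big((\z_1)_i,\ d_i(\z_1),\ \dots,\ (\z_M)_i,\ d_i(\z_M)\big)\in\R^{2M}.
\]
An iteration has three parts.
\begin{enumerate}
\item \textbf{Ranking:} choose a seminorm $F$ on $\R^{2M}$, and let $\Gamma$ consist of the $\sh$ indices with the largest scores $F(\bh_i)$, breaking ties lexicographically.
\item \textbf{Least squares:} the new iterate is the fit on $\Gamma$.
\item \textbf{Storage:} the new iterate may overwrite any one slot.
\end{enumerate}
The seminorm and the slot may change at every iteration and may depend on anything, including $\x$. The scheme \emph{recovers} $\x$ if some iterate equals $\x$. There are finitely many fits, so the iterates of a scheme that does not recover $\x$ stay a positive distance from it.

The least squares variant with the update \eqref{eq:poly} is the case in which $F$ is the absolute value of a linear form and the oldest slot is overwritten. We always fit exactly $\sh$ columns, as in \cite{Foucart}. This differs from using $\supp(\Ht_{\sh}(\bu))$, as in \cite{Pope}, only when $\bu$ has fewer than $\sh$ non-zero components.

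\section{Limits on Reconstruction}\label{sec:lower}
Let $\sh^\star(s,\kappa,M)$ be the least $\sh\ge s$ for which some scheme with memory $M$ recovers every $s$-sparse signal, for every $\kappa$-conditioned matrix with at least $\sh$ columns.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$, $M\ge1$ and $s\ge M+2$,
\[
 c\,s\left(\kappa+\frac{\kappa^2}{M^2}\right)\le\sh^\star(s,\kappa,M)\le C\,s\left(\kappa+\frac{\kappa^2}{M^2}\right).
\]
If $M\to\infty$, $M/s\to0$ and $M^2/\kappa\to0$, then
\[
 \sh^\star(s,\kappa,M)=(1+o(1))\,\frac{\kappa^2s}{4M^2}.
\]
\end{thm}

We prove the two lower bounds here. The upper bound and the proof of the theorem follow in Section \ref{sec:alg}.

\subsection{The Quadratic Term}
\begin{prop}\label{prop:quad}
Let $\kappa>1$, $s\ge M+2$ and $p=\lfloor(s-1)/(M+1)\rfloor$. Suppose that $\sh\ge s$ and
\begin{equation}\label{eq:range}
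 \sh-s+p<\frac{(\kappa-1)^2p^2}{4(s-1)}.
\end{equation}
Then there are an $s$-sparse $\x$ and a matrix $\Phi$, with all eigenvalues of $\Phi^\trans\Phi$ in $[1/\kappa,1]$, such that every set $\Gamma$ selected by any scheme with memory $M$ omits $p$ elements of $\supp(\x)$.
\end{prop}

The idea is to make $\Phi^\trans\Phi$ act as the identity on every vector that the scheme can produce. The scheme then behaves as if it were approximating a fixed vector $\bxi$ whose smallest components lie on the true support. Each stored iterate lets it single out only $p$ of these components.

\begin{proof}
Put $t=s-1$ and $n=\sh+p$. Split the indices, in increasing order, into $\{1\}$, a set $D$ of size $\sh-s+p$, and a set $E$ of size $t$. For parameters $R>\theta>1$ put
\[
 \alpha=\sqrt{|D|/t},\qquad \beta=\theta^2|D|-\alpha(t-p),
\]
and define
\[
 \bxi=R\,\one_{\{1\}}+\theta\,\one_D+\one_E,\qquad
 \bv=\frac{\beta}{R}\,\one_{\{1\}}-\theta\,\one_D+\alpha\,\one_E,\qquad
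 \x=\bxi+\bv .
\]
Then $E\subset\supp(\x)\subset\{1\}\cup E$, so $\x$ is $s$-sparse. By the choice of $\beta$,
\begin{equation}\label{eq:vxi}
 \ip{\bv}{\bxi}=\alpha p,\qquad \ip{\bv}{\x}=\alpha p+\|\bv\|^2 .
\end{equation}
Let $\Phi$ be the positive square root of
\[
 A=\mathbf{I}-\frac{\bv\bv^\trans}{\ip{\bv}{\x}} .
\]
The eigenvalues of $A$ are $1$ and $1/K$, where $K=1+\|\bv\|^2/(\alpha p)$. As $\theta\to1$ and $R\to\infty$,
\[
 K\longrightarrow 1+\frac{|D|+\alpha^2t}{\alpha p}=1+\frac{2\sqrt{|D|\,t}}{p},
\]
which is less than $\kappa$ by \eqref{eq:range}. Fix $\theta$ and $R$ so that $K\le\kappa$.

We next compute the relevant fits. We have $\bd(\zero)=A\x=\x-\bv=\bxi$. If $J\subset E$ and $|J|=p$, then \eqref{eq:vxi} gives $\ip{\bv}{\bxi-\one_J}=0$. Hence $A$ fixes $\bxi-\one_J$, and
\[
 \bd(\bxi-\one_J)=\bxi-(\bxi-\one_J)=\one_J .
\]
The vector $\bxi-\one_J$ vanishes on $J$, so it is the fit on the complement of $J$.

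We claim that each slot always holds either $\zero$ or a vector $\bxi-\one_J$ of this form. Suppose that this is so at the start of an iteration. Let $V\subset E$ be the union of the sets $J$ that occur in the slots. Then $|V|\le Mp$, and so $|E\setminus V|\ge p$. For $i\notin V$, a zero slot contributes $(0,\xi_i)$ to the history of $i$, and any other slot contributes $(\xi_i,0)$. Thus there is a single vector $\bh$ such that
\[
 \bh_i=\xi_i\bh,\qquad F(\bh_i)=\xi_iF(\bh)\qquad\text{for all }i\notin V .
\]
Every index in $\{1\}\cup D$ therefore ranks above every index in $E\setminus V$. This holds strictly if $F(\bh)>0$, and by the tie rule otherwise. Only the $p$ lowest-ranked indices are discarded, and there are at least $p$ indices in $E\setminus V$. So the discarded set $J$ lies in $E$, and the new iterate is $\bxi-\one_J$. The claim and the proposition follow by induction.
\end{proof}

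The example is square, but it can be made underdetermined. Take its direct sum with a wide $\kappa$-conditioned matrix, placing the new columns last. Their histories are zero, so they are never selected.

\begin{cor}\label{cor:cheb}
Let $s-1$ be a positive multiple of $3$, and let $s\le\sh\le(\kappa-1)^2(s-1)/36$. There is a $\kappa$-conditioned instance on which the least squares variant with Chebyshev acceleration fails for every sequence of real parameters $\omega$ and $\gamma$.
\end{cor}
\begin{proof}
Apply Proposition \ref{prop:quad} with $M=2$ and $p=(s-1)/3<s$.
\end{proof}

\subsection{The Linear Term}
An obstruction of order $\kappa s$ is known for greedy methods \cite[Section 5.1]{AS20}, where it is derived from \cite{FKT}. The following version of it allows any finite memory.

\begin{prop}\label{prop:lin}
Let $M\ge1$ and $s\le\sh\le(\kappa-2)s/8$. There are a $\kappa$-conditioned $\Phi$ and a non-zero $s$-sparse $\x$ such that no scheme with memory $M$ ever selects an element of $\supp(\x)$. This remains true if the fit on $\Gamma$ is replaced by any vector supported in $\Gamma$.
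\end{prop}
\begin{proof}
Let $n=(M+1)\sh+s$, let $T$ consist of the last $s$ indices, and put
\[
 \x=\one_T,\qquad A=\mathbf{I}-\frac1s\one_T\one_T^\trans+\frac1{2\sh}\one\one^\trans,\qquad \Phi=(A/2)^{1/2}.
\]
Let $\z$ be $2\sh$-sparse and write $\z=\lambda\one_T/\sqrt s+\z'$ with $\z'\perp\one_T$. Then
\[
 \z^\trans A\z=\|\z'\|^2+\frac{(\one^\trans\z)^2}{2\sh}\le2\|\z\|^2 .
\]
Also $|\one^\trans\z-\lambda\sqrt s|=|\sum_{i\notin T}z_i|\le\sqrt{2\sh}\,\|\z'\|$, so
\[
 |\lambda|\sqrt{\frac{s}{2\sh}}\le\frac{|\one^\trans\z|}{\sqrt{2\sh}}+\|\z'\|\le\sqrt{2\,\z^\trans A\z}.
\]
Thus $\|\z\|^2=\lambda^2+\|\z'\|^2\le(4\sh/s+1)\,\z^\trans A\z$. Since $8\sh/s+2\le\kappa$, condition \eqref{eq:rip} holds.

If $\z$ vanishes on $T$, then $2\bd(\z)=\frac{s-\one^\trans\z}{2\sh}\one-\z$. So, as long as all slots vanish on $T$, the indices at which all slots vanish share one history. At least $n-s-M\sh=\sh$ of these indices lie outside $T$, and they precede $T$. Hence no index of $T$ is selected, and the result follows by induction.
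\end{proof}

With $\sh=s$ and $\kappa=10$, this gives a matrix with $\delta_{2s}\le9/11$ after rescaling, on which plain MFR fails for every step-length. So the condition $\delta_{2s}<1$ in \cite[Lemma 8 and Corollary 9]{Pope} is not sufficient. The argument there bounds the norm of $\mathbf{I}-\gamma\Phi_\Gamma^\trans\Phi_\Gamma$ without accounting for its negative eigenvalues.

\section{Reconstruction Algorithm}\label{sec:alg}
\subsection{MFR with Protected Indices}
The algorithm works in stages. Each stage runs the least squares variant until progress stalls, with a set $P$ of indices protected from removal. This set is computed from the outputs of the previous $M-1$ stages. It contains their large components, and the indices at which their residual correlations have a large sum.

Fix $0<\varepsilon\le1$. For now assume $M\le\kappa$, and put
\begin{equation}\label{eq:param}
 \eta=\frac{\varepsilon}{24},\qquad \ell=\left\lceil\frac{\kappa s}{\eta^2}\right\rceil,\qquad
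 \ell'=s+\left\lceil\frac{s}{\eta^2}\right\rceil,\qquad N=\sh-s-\ell-M\ell' .
\end{equation}
We require
\begin{equation}\label{eq:N}
 N\ge(1+\varepsilon)\frac{\kappa^2s}{4M^2}.
\end{equation}
If $\z\ne\x$ is a fit, then $f(\z)>0$ and $\bd(\z)\ne\zero$ by \eqref{eq:fit}. For such a fit define
\[
 \varphi(\z)=\min\left\{\frac{\kappa f(\z)}{2\sqrt N\,\|\bd(\z)\|_\infty},\ \sqrt{\kappa f(\z)}\right\},\qquad
 \bq(\z)=\frac{\varphi(\z)}{f(\z)}\,|\bd(\z)| .
\]
Both quantities can be computed without knowing $\x$. By \eqref{eq:fit},
\begin{equation}\label{eq:q}
 \ip{\bq(\z)}{|\x|}\ge\varphi(\z),\qquad \|\bq(\z)\|_\infty\le\frac{\kappa}{2\sqrt N},\qquad
 \|\bq(\z)_\Omega\|\le\sqrt\kappa\quad\text{if }|\Omega|\le2\sh .
\end{equation}

A \emph{$P$-step} from $\z$ forms $\bu=\z+\bd(\z)$ and returns the fit on a set $\Gamma$ of size $\sh$. This set consists of $P$ and $\sh-|P|$ indices outside $P$ at which $|u_i|$ is largest. Ties are resolved as in Lemma \ref{lem:scheme} below. The full method is Algorithm \ref{alg:main}. In it we always have
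\begin{equation}\label{eq:room}
 \sh-|P|\ge\sh-\ell-M\ell'=N+s .
\end{equation}

\begin{algorithm}
\caption{MFR with Protected Indices}\label{alg:main}
\textbf{Input:} $\Phi$, $\y$, the sparsity bound $s$, and the parameters $\sh,\kappa,M,\varepsilon$.\\
\textbf{Output:} an $\sh$-sparse vector $\z$ with $\Phi\z=\y$.
\begin{algorithmic}[1]
\State $\z\leftarrow\zero$
\For{stage $j=1,2,\dots$}
 \State $W\leftarrow\{k\ge1\colon j-M<k<j\}$
 \State $P_j\leftarrow\Top_\ell\big(\sum_{k\in W}\bq(\z^{(k)})\big)\cup\bigcup_{k\in W}\Top_{\ell'}(\z^{(k)})$
 \Repeat
  \State $\z\leftarrow$ the result of a $P_j$-step from $\z$
 \Until{$\|\bd(\z)\|_\infty\le(1+\eta)\,z_{[N+s]}$}
 \State \textbf{if} $f(\z)=0$ \textbf{then return} $\z$
 \State $\z^{(j)}\leftarrow\z$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Performance}
\begin{prop}\label{prop:upper}
Let $M\ge1$ and $0<\varepsilon\le1$, let $\Phi$ be $\kappa$-conditioned, and suppose that
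\[
 \sh\ge(1+\varepsilon)\frac{\kappa^2s}{4M^2}+\frac{1200\,\kappa s}{\varepsilon^2}.
\]
Then Algorithm \ref{alg:main}, run with $\min\{M,\lfloor\kappa\rfloor\}$ in place of $M$, is a scheme with memory $M$ and recovers every $s$-sparse $\x$. For $0<\zeta<1$ it produces an iterate with $\|\y-\Phi\z\|\le\zeta\|\y\|$ within
\[
 \mathcal{O}\big(\varepsilon^{-2}M\kappa s\log(1+\kappa)\log(3/\zeta)\big)
\]
iterations.
\end{prop}

We need four lemmas, in which \eqref{eq:rip}, \eqref{eq:param} and \eqref{eq:N} are assumed. The first checks that the algorithm belongs to the class covered by the lower bounds.

\begin{lem}\label{lem:scheme}
Algorithm \ref{alg:main} can be carried out by a scheme with memory $M$.
\end{lem}
\begin{proof}
During stage $j$ we keep the at most $M-1$ vectors $\z^{(k)}$, $k\in W$, and use one further slot for the working iterate. The set $P=P_j$ is a union of finitely many sets $\{i\colon G_r(\bh_i)>\theta_r\}$, where $\theta_r\ge0$ and the seminorm $G_r$ is a non-negative combination of absolute values of coordinates. Increase each $\theta_r$ slightly and put $G=\max_rG_r/\theta_r$. Then $G$ is a seminorm, with $G(\bh_i)>1$ on $P$ and $G(\bh_i)<1$ off $P$.

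The component $u_i$ is a linear form in $\bh_i$, the same form for every $i$. So for each $\tau>0$ the scores $\max\{|u_i|,\tau G(\bh_i)\}$ come from a seminorm.

If the $(\sh-|P|)$-th largest magnitude of $\bu$ outside $P$ is positive, take it as $\tau$. Indices in $P$ then score more than $\tau$. Outside $P$, a score is greater than, equal to or less than $\tau$ exactly when $|u_i|$ is. So the $\sh$ highest scores give a set of the required form. Otherwise $|P\cup\supp(\bu)|<\sh$, and we take $\tau>0$ smaller than every non-zero $|u_i|$. The scores above $\tau$ are then exactly those on $P\cup\supp(\bu)$. This whole set is selected, which again gives a $P$-step.
\end{proof}

\begin{lem}\label{lem:descent}
The first step of a stage multiplies $f$ by at most $1+\kappa$. Every later step of that stage multiplies $f$ by at most $1-\eta/(\kappa s)$. Every stage ends after finitely many steps.
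\end{lem}
\begin{proof}
Let $\z^+$ be the result of a $P$-step from $\z$, with selected set $\Gamma^+$, and write $\bd=\bd(\z)$. Let $\tilde\z$ be any vector with at most $\sh-|P|$ non-zero components outside $P$. Among such vectors, $\bu_{\Gamma^+}$ is closest to $\bu$. Applying \eqref{eq:rip} to $\bu_{\Gamma^+}-\z$ gives
\begin{align}
 f(\z^+)\le f(\bu_{\Gamma^+})&\le f(\z)-\|\bd\|^2+\|\bu_{\Gamma^+}-\bu\|^2\nonumber\\
 &\le f(\z)-\|\bd\|^2+\|\tilde\z-\bu\|^2
 =f(\z)-2\ip{\bd}{\tilde\z-\z}+\|\tilde\z-\z\|^2.\label{eq:descent}
\end{align}
For the first step take $\tilde\z=\z_T$, which is allowed by \eqref{eq:room}. Since $\bd$ vanishes on $\supp(\z)$, we get $f(\z^+)\le f(\z)+\|\z_{T^c}\|^2\le(1+\kappa)f(\z)$.

At a later step, $\z$ is the fit on a set $\Gamma\supset P$, and $g=\|\bd\|_\infty$ exceeds $(1+\eta)z_{[N+s]}$. Choose $i\notin\Gamma$ with $|d_i|=g$. By \eqref{eq:room} there is $i'\in\Gamma\setminus P$ with $|z_{i'}|\le z_{[N+s]}$. Taking $\tilde\z=\z-z_{i'}\one_{\{i'\}}+d_i\one_{\{i\}}$ in \eqref{eq:descent} gives
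\[
 f(\z^+)\le f(\z)-g^2+z_{i'}^2\le f(\z)-\big(1-(1+\eta)^{-2}\big)g^2\le f(\z)-\eta g^2 .
\]
By \eqref{eq:fit},
\[
 f(\z)\le g\,\|\x_{T\setminus\Gamma}\|_1\le g\sqrt s\,\|\x-\z\|\le g\sqrt{\kappa sf(\z)},
\]
so $g^2\ge f(\z)/(\kappa s)$. This proves the stated factor. Since $f$ strictly decreases and there are finitely many fits, the stage ends.
\end{proof}

At the end of a stage, $\varphi$ controls the part of the signal that the large components of the iterate do not cover.

\begin{lem}\label{lem:stall}
Let $\z=\z^{(j)}$ and $U=T\setminus\Top_{\ell'}(\z)$. Then
\[
 \|\x_U\|_1\le(1+4\eta)\sqrt s\,\varphi(\z),\qquad
 \tfrac13\sqrt{\kappa f(\z)}\le\varphi(\z)\le\sqrt{\kappa f(\z)} .
\]
\end{lem}
\begin{proof}
Put $a=\|(\x-\z)_T\|$ and $b=\|\z_{T^c}\|$, so that $a^2+b^2\le\kappa f(\z)$. At least $r$ of the $r+s$ largest components of $\z$ lie outside $T$, so $z_{[r+s]}\le b/\sqrt r$. The stopping test therefore gives $0<\|\bd(\z)\|_\infty\le(1+\eta)b/\sqrt N$, and hence
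\begin{equation}\label{eq:phi}
 \varphi(\z)\ge\min\left\{\frac{\kappa f(\z)}{2(1+\eta)b},\ \sqrt{\kappa f(\z)}\right\}.
\end{equation}
Since $b\le\sqrt{\kappa f(\z)}$, the second assertion follows. Next,
\[
 2b(a+\eta b)\le(1+2\eta)\kappa f(\z),\qquad a+\eta b\le(1+\eta)\sqrt{\kappa f(\z)} .
\]
With \eqref{eq:phi} these give $a+\eta b\le(1+\eta)(1+2\eta)\varphi(\z)\le(1+4\eta)\varphi(\z)$. On $U$ we have $|z_i|\le z_{[\ell']}\le\eta b/\sqrt s$. Thus
\[
 \|\x_U\|_1\le\|(\x-\z)_U\|_1+\|\z_U\|_1\le\sqrt s\,(a+\eta b),
\]
which proves the first assertion.
\end{proof}

The last lemma is where memory is used. Each stage produces a residual correlation that overlaps the signal. But an index that has collected enough correlation is protected, and then collects no more.

\begin{lem}\label{lem:key}
Suppose that stages $j,\dots,j+M-1$ all end without returning. Then
\[
 \frac1M\sum_{k=j}^{j+M-1}\varphi(\z^{(k)})\le(1-\eta)\,\varphi(\z^{(j)}).
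\]
\end{lem}
\begin{proof}
Write $\bq^{(k)}=\bq(\z^{(k)})$ and $\bw=\sum_{k=j}^{j+M-1}\bq^{(k)}$. Each $\bq^{(k)}$ is non-negative and vanishes on $P_k\cup\supp(\z^{(k)})$. The set $\Top_{\ell'}(\z^{(j)})$ lies in $\supp(\z^{(j)})$, and in $P_k$ for $j<k<j+M$. So $\bw$ vanishes on it. By \eqref{eq:q} and Lemma \ref{lem:stall},
\begin{equation}\label{eq:holder}
 \sum_{k=j}^{j+M-1}\varphi(\z^{(k)})\le\ip{\bw}{|\x|}\le\|\bw\|_\infty\,(1+4\eta)\sqrt s\,\varphi(\z^{(j)}).
\end{equation}

Now let $w_i>0$, and let $k$ be the last of these stages with $q^{(k)}_i>0$. Then $i\notin P_k$. Let $\bw'$ be the sum of at most $M-1$ vectors used to define $P_k$. It includes $\bq^{(j)},\dots,\bq^{(k-1)}$, so $w_i\le w'_i+q^{(k)}_i$. Let $\Omega$ index $\ell$ largest components of $\bw'$. Since $i\notin\Top_\ell(\bw')$, the triangle inequality and \eqref{eq:q} give
\[
 w'_i\le w'_{[\ell]}\le\frac{\|\bw'_\Omega\|}{\sqrt\ell}\le\frac{M\sqrt\kappa}{\sqrt\ell}\le\frac{M\eta}{\sqrt s}.
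\]
Also, by \eqref{eq:q}, \eqref{eq:N} and the inequality $(1+\varepsilon)^{-1/2}\le1-\varepsilon/4$ for $0\le\varepsilon\le1$,
\[
 q^{(k)}_i\le\frac{\kappa}{2\sqrt N}\le\frac{M(1-6\eta)}{\sqrt s}.
\]
Hence $\|\bw\|_\infty\le M(1-5\eta)/\sqrt s$. Substituting in \eqref{eq:holder} and using $(1+4\eta)(1-5\eta)\le1-\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
If $M\le\kappa$, then
\[
 s+\ell+M\ell'\le\kappa s\,(2\eta^{-2}+4)\le1156\,\kappa s/\varepsilon^2,
\]
so \eqref{eq:N} holds. If $M>\kappa$, we replace $M$ by $\lfloor\kappa\rfloor\ge\kappa/2$. The right side of \eqref{eq:N} is then at most $2s$, while $N\ge44\kappa s$, so \eqref{eq:N} holds again. In both cases the four lemmas apply.

By Lemma \ref{lem:key}, unless the algorithm returns in stages $j,\dots,j+M-1$, one of these stages has $\varphi$ at most $(1-\eta)\varphi(\z^{(j)})$. There are finitely many fits, and $\varphi$ is positive on those different from $\x$. So the algorithm returns, and by \eqref{eq:fit} it returns $\x$.

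For the iteration count we may assume $\y\ne\zero$. Put $r=\lceil\eta^{-1}\log(3/\zeta)\rceil$. Every fit has $f\le\|\y\|^2$, and hence $\varphi\le\sqrt\kappa\|\y\|$. Applying Lemma \ref{lem:key} $r$ times, and then Lemma \ref{lem:stall}, shows that an iterate with $f\le\zeta^2\|\y\|^2$ occurs within $rM$ stages. Consider the steps before the one that first produces such an iterate. At most $rM$ of them begin a stage. If $Q$ is the number of the others, Lemma \ref{lem:descent} gives
\[
 \zeta^2<(1+\kappa)^{rM}e^{-\eta Q/(\kappa s)} .
\]
So $Q\le\eta^{-1}\kappa s\,\big(rM\log(1+\kappa)+2\log(1/\zeta)\big)$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $p<s$, Propositions \ref{prop:quad} and \ref{prop:lin} give
\[
 \sh^\star\ge\max\left\{s,\ \frac{(\kappa-2)s}{8},\ \frac{(\kappa-1)^2p^2}{4(s-1)}\right\}.
\]
For $s\ge M+2$ we have $p\ge(s-1)/(4M)$ and $s-1\ge2s/3$. This gives the lower bound, using the first term when $\kappa\le4$ and the other two when $\kappa>4$. Proposition \ref{prop:upper} with $\varepsilon=1$ gives the upper bound.

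In the stated limit, $\kappa\to\infty$ and $p=(1+o(1))s/M$. So the third term above is $(1+o(1))\kappa^2s/(4M^2)$. Proposition \ref{prop:upper} with $\varepsilon=(M^2/\kappa)^{1/3}$ gives an upper bound of the same form.
\end{proof}

\section{Comparison to Previous Algorithms}\label{sec:comparison}
Jain, Tewari and Kar \cite{JTK} proved that a sparsity level of order $\kappa^2s$ suffices for IHT and for a family of methods with a least squares step. Quadratic lower bounds are due to Liu and Barber \cite{LB}, for IHT with the step-length $1/L$, where $L$ is the upper restricted eigenvalue. Axiotis and Sviridenko proved them for orthogonal matching pursuit with replacement \cite{AS20} and for IHT with the same step-length \cite{AS22}. These results each treat one memoryless rule, started at a chosen point, and compare objective values. Proposition \ref{prop:quad} concerns exact recovery from noiseless data, starts at zero, and treats all ranking rules with memory $M$ at once. It covers, for example, the heavy-ball pursuit algorithm of \cite{SZZM} started at zero. Rank-one perturbations of the identity are a standard source of extremal examples in this subject \cite{DG}. The additional feature here is a family of fits that is closed under all of these rules.

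Among upper bounds, the closest is the condition $\sh>\kappa^2s/4$ of \cite{AS20} for orthogonal matching pursuit with replacement \cite{JTD}. The single exchange in Lemma \ref{lem:descent} is the argument used for that method. For $M=1$, Algorithm \ref{alg:main} is simply the least squares variant with $\gamma=1$. Thus the order in Corollary \ref{cor:cheb} is attained without any acceleration.

The order $\kappa s$ was reached in \cite{AS20,AS22} by adding an adaptive $\ell_2$ penalty. Removing that penalty from selected indices plays a role similar to our protection. Choosing a support from accumulated residual correlations is the idea of the support exploration algorithm \cite{SEA}. We do not claim that Algorithm \ref{alg:main} is faster than these methods. Its purpose is to show that the dependence on $M$ in the lower bound is correct, including the constant for large $M$.

Some methods lie outside our class. A running sum of all past correlations, as in \cite{SEA}, is cheap to store but involves an unbounded number of iterates. Methods that vary the number of fitted columns, or that prune after the least squares step as CoSaMP does \cite{NT}, are not covered either.

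\section{Conclusion}
We have determined, up to absolute constants and for $s\ge M+2$, the sparsity level that hard thresholding with least squares needs when it ranks columns by a seminorm of $M$ stored iterates and their residual correlations. It is $s(\kappa+\kappa^2/M^2)$. Knowledge of the signal does not change this order, because the lower bound permits it and the algorithm does not use it.

Two questions remain. For fixed $M$, and large $s$ and $\kappa$, we place the coefficient of $\kappa^2s$ only between $1/(4(M+1)^2)$ and $1/(4M^2)$. Also, our algorithm combines its stored iterates non-linearly. For the linear updates \eqref{eq:poly} we have shown that the gain is at most of order $M^2$, but we have not shown that they attain it.

\end{document}
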